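\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}

\title{Mutual Information Scaling of Linear Recurrent Networks:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence model can reproduce long-range dependence only if the mutual
information between its outputs falls off slowly with their distance. Shen
showed that in a linear recurrent neural network (RNN) with Gaussian output it
falls off exponentially, provided that the network forgets its initial
condition. In this paper, we give a short proof of this theorem. The output
responses that tend to zero form a finite-dimensional space, so one fixed
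waiting time halves all of them, and the sampling noise bounds the mutual
information by the square of the response. The proof uses no generating
function, eigenvalue or determinant. It allows arbitrary weight matrices, and it
assumes only that the covariance between the first and the current output tends
to zero, at no prescribed rate. We also describe the networks that this
assumption leaves out.
\end{abstract}

\section{Introduction}
Generative sequence models produce data one symbol at a time, and architectures
differ in how the earlier symbols reach the next one. A way to compare them is
to sample a sequence and ask how much $x_0$ reveals about $x_t$. In natural
language, the answer is observed to follow a power law in $t$. Finite Markov and
hidden Markov models cannot produce such a law \cite{LinTegmark}.

Shen \cite{Shen} extended this limitation to linear Elman RNNs with Gaussian
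output. That proof eliminates the hidden state, which gives a recurrence for the
covariance involving the whole history. The recurrence is solved by a
matrix-valued generating function, the poles of this function are analyzed, and
the result is inserted into the expansion of a log-determinant.

One may ask how much of this calculation the theorem requires. We show that two
observations can replace it. First, a finite-dimensional linear system cannot
forget slowly: if a response tends to zero at all, it does so exponentially.
This is proved without computing any response. Second, all the randomness
between times $0$ and $t$, except for the last sampling noise, can be discarded
by the data processing inequality. The complete proof is in
Section~\ref{sec:proof}.

\section{Related Work}
\paragraph{Mutual Information Scaling}
The theorem is due to Ref.~\cite{Shen}, and its proof there is the only one we
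know for this model. Markov and hidden Markov sources on finite alphabets are
treated by spectral decomposition and data processing in
Refs.~\cite{LinTegmark,SV}. The latter also recalls the exponential memory curve
of a noisy linear recurrence with spectral radius below one.
Ref.~\cite{Tan} obtains exponential decay of the information between hidden
states, also under a spectral condition.

\paragraph{Memory of Linear Systems}
Exponential forgetting is familiar in systems theory, where it is usually
derived from the location of eigenvalues. A recent statement for sequence models
is Proposition~3 of Ref.~\cite{Horbatko}, which passes to a minimal realization
of a stable input--output map and bounds its spectral radius. The spectral route
can be applied to the present problem too. It needs a step that separates the
decaying modes from the others, because the network need not be stable.

\paragraph{Origin of the Tools}
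Our ingredients are classical. Enlarging the state to get a first-order
recursion is standard \cite{Kalman}, and letting the shift act on output
sequences is an idea from realization theory \cite{Fuhrmann}. Iterating one
contracting power of an operator is the usual way to obtain exponential
stability of a semigroup \cite{EngelNagel}. The Gaussian channel bound below,
and its proof by a reference density, are textbook material \cite{PW}. Our
contribution is to combine them into a proof of Shen's theorem that needs no
spectral information.

\section{Mutual Information}
The mutual information $I(X;Y)$ is the Kullback--Leibler divergence $D$ of the
joint law of $X$ and $Y$ from the product of their marginals, measured in nats.
We write $|\cdot|$ for the Euclidean norm of a vector or of the entries of a
matrix, and $\Sigma_{XY}$ for the cross-covariance matrix of $X$ and $Y$.

Two properties are needed. The first is the data processing inequality
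\cite{PW}: if $X_1\to X_2\to X_3\to X_4$ is a Markov chain, then
$I(X_1;X_4)\le I(X_2;X_3)$. The second is that, for independent
$Y\sim\N(0,\sigma^2I_d)$ and square-integrable $X$,
\begin{equation}
I(X;X+Y)\le \frac{\bE|X|^2}{2\sigma^2}. \label{eq:channel}
\end{equation}
Indeed, let $\varphi$ and $p$ be the densities of $Y$ and $X+Y$. Since
$D(p\,\|\,\varphi)\ge0$,
\[
I(X;X+Y)=\bE\ln\frac{\varphi(Y)}{p(X+Y)}
\le\bE\ln\frac{\varphi(Y)}{\varphi(X+Y)}
=\frac{\bE|X+Y|^2-\bE|Y|^2}{2\sigma^2}=\frac{\bE|X|^2}{2\sigma^2}.
\]

\section{Recurrent Neural Networks}
\subsection{Linear RNNs with Gaussian Output}
The network has a hidden state $h_t\in\R^m$ and an output $x_t\in\R^d$. For
$t\ge1$ they obey
\begin{align}
h_t&=U_hh_{t-1}+W_hx_{t-1}+b_h, \label{eq:h}\\
x_t&=U_oh_{t-1}+b_o+y_t. \label{eq:x}
\end{align}
The initial condition $(h_0,x_0)$ is an arbitrary Gaussian vector, possibly
degenerate. The sampling noises $y_t\sim\N(0,\sigma^2I_d)$, with $\sigma>0$, are
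independent of each other and of the initial condition. Any later time can serve
as time $0$, since the state at that time is again Gaussian and independent of
the noise to come.

\begin{theorem}
For all weights $W_h,U_h,U_o$ there is an integer $T\ge1$, depending on the
weights alone, with the following property. For any biases, noise level and
initial condition such that $\Sigma_{x_tx_0}\to0$, there is a constant $C$ with
\[
|\Sigma_{x_tx_0}|\le C\,2^{-t/T}
\qquad\text{and}\qquad
I(x_0;x_t)\le C\,4^{-t/T}
\qquad\text{for all } t\ge1.
\]
\end{theorem}

In Ref.~\cite{Shen}, the requirement that the network not memorize its initial
condition takes the form that $\Sigma_{x_tx_0}$ decreases exponentially. Our
hypothesis follows from that one. It is argued there that, outside a set of
weights of measure zero, the only alternative is exponential growth. We prove
this complementary statement in the Appendix.

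\subsection{Proof of Exponential Decay}\label{sec:proof}
\paragraph{Isolating the First Output}
Put $s_t=(h_t,x_t)\in\R^{n}$ with $n=m+d$, and let $P$ be the projection
$s_t\mapsto x_t$. Equations \eqref{eq:h} and \eqref{eq:x} become
\begin{equation}
s_t=As_{t-1}+\begin{pmatrix}b_h\\ b_o+y_t\end{pmatrix},
\qquad A=\begin{pmatrix}U_h&W_h\\ U_o&0\end{pmatrix}. \label{eq:state}
\end{equation}
Write $x_0=\bE x_0+Lw$, where $w$ is a standard Gaussian vector and $L$ has
linearly independent columns, and set $B=\Sigma_{s_0w}$. The vector $s_0-Bw$ is
jointly Gaussian with $w$ and uncorrelated with it, hence independent of it.
Iterating Equation \eqref{eq:state} gives
\begin{equation}
x_t=M_tw+y_t+z_t,\qquad M_t=PA^tB, \label{eq:split}
\end{equation}
where $z_t$ is a function of $s_0-Bw$ and $y_1,\ldots,y_{t-1}$. Thus $w$, $y_t$
and $z_t$ are independent. In particular $\Sigma_{x_tx_0}=M_tL^\top$. As
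$L^\top$ has a right inverse, the hypothesis says that $M_t\to0$.

\paragraph{Finding a Halving Time}
Let $E$ be the set of those sequences $u=(PA^tv)_{t\ge0}$, $v\in\R^n$, that tend
to zero. It is a vector space of dimension at most $n$, and we give it the norm
$\|u\|=\sup_t|u_t|$. The shift $(Su)_t=u_{t+1}$ maps $E$ into itself, because it
replaces $v$ by $Av$. For each $u\in E$,
\[
\|S^tu\|=\sup_{j\ge t}|u_j|\longrightarrow0.
\]
Applied to a basis of $E$, this shows that the matrix of $S^t$ tends to zero. So
there is $T\ge1$, determined by $A$ and $P$, for which $S^T$ has operator norm
at most $1/2$. Therefore
\[
|u_t|\le\|S^{T\lfloor t/T\rfloor}u\|\le2^{-\lfloor t/T\rfloor}\|u\|
\qquad\text{for all } u\in E.
\]
Each column of $M_t$, viewed as a sequence in $t$, belongs to $E$. Hence
$|M_t|\le C_0\,2^{-t/T}$ for some $C_0$, which gives the bound on
$\Sigma_{x_tx_0}=M_tL^\top$.

\paragraph{Bounding the Mutual Information}
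By the independence in Equation \eqref{eq:split},
$x_0\to M_tw\to M_tw+y_t\to x_t$ is a Markov chain. Data processing and
Equation \eqref{eq:channel} yield
\begin{equation}
I(x_0;x_t)\le I(M_tw;M_tw+y_t)\le\frac{|M_t|^2}{2\sigma^2}
\le\frac{C_0^2}{2\sigma^2}\,4^{-t/T}. \label{eq:final}
\end{equation}
The theorem is proved. \qed

\section{Discussion}
The entries of $A$ play no role in the proof. This settles a question of
indexing: Ref.~\cite{Shen} defines the mean output as $U_oh_{t-1}$, while the
unrolled formula used there corresponds to $U_oU_hh_{t-1}$, and the usual Elman
convention is $U_oh_t$. The three choices differ only in the bottom block row of
$A$ and the bias, so the theorem holds for each. We also never diagonalize
$U_h$, which the original calculation assumes to be possible.

The space $E$ is what makes spectral theory unnecessary. One cannot apply the
halving argument to $A$ itself, because the hypothesis does not imply
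$A^t\to0$. For example, take $d=m=1$, $U_h=3/2$, $W_h=U_o=1$, $x_0\sim\N(0,1)$
and $h_0=-x_0/2$. Then $\Sigma_{x_tx_0}=(-1/2)^t$, although $A$ has the
eigenvalue $2$ and the variance of $x_t$ diverges. Passing to $E$ removes such
modes without our having to find them. Likewise, data processing removes $z_t$
however large it is. The limit of $\Sigma_{x_tx_t}$ used in Ref.~\cite{Shen} is
therefore not needed, and the example shows that it may fail to exist.

The hypothesis cannot be relaxed to boundedness of $\Sigma_{x_tx_0}$, or to
$I(x_0;x_t)\to0$. Take $d=m=1$, $U_h=0$, $W_h=U_o=\sigma=1$, zero biases,
$h_0=0$ and $x_0\sim\N(0,1)$. Then $x_t=x_{t-2}+y_t$ for $t\ge2$. The odd
outputs are independent of $x_0$, and the even ones satisfy
\[
\Sigma_{x_{2k}x_0}=1,\qquad
I(x_0;x_{2k})=\tfrac12\ln\left(1+\tfrac1k\right)\sim\frac1{2k}.
\]
This power law comes from a growing variance, and the weights lie in the
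measure-zero set that Ref.~\cite{Shen} puts aside.

\section{Conclusion}
The exponential decay of mutual information in linear RNNs follows from the
finite dimension of the state and the noise in the last sample. Both facts can
be used directly, without solving the dynamics or evaluating the mutual
information. The argument relies on linearity, and does not address the
experiments on nonlinear RNNs and Transformers in Ref.~\cite{Shen}.

\appendix
\section{The Exponent and the Excluded Networks}
This section is not used in the proof of the theorem. It recovers the side
remarks of Ref.~\cite{Shen} on the value of the exponent and on networks that
memorize their initial condition, by the classical method of factoring a linear
recurrence. For a sequence $u$ of complex matrices, let
$\gamma(u)=\limsup_t|u_t|^{1/t}$. Write $\gamma$ for this number when
$u_t=\Sigma_{x_tx_0}=PA^tBL^\top$. It is finite.

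\begin{proposition}
The number $\gamma$ is zero or the modulus of an eigenvalue of $A$. For Lebesgue
almost all weights, every initial condition has either $\gamma<1$, so that the
theorem applies, or $\gamma>1$, so that the covariance grows exponentially along
a subsequence.
\end{proposition}

\paragraph{Locating the Exponent}
Let $\gamma(u)$ be finite, let $|\lambda|\neq\gamma(u)$, and put
$e=(S-\lambda)u$. We claim that $\gamma(e)=\gamma(u)$. Clearly
$\gamma(e)\le\gamma(u)$. For the converse, telescoping gives
\[
u_t=\lambda^tu_0+\sum_{j=0}^{t-1}\lambda^{t-1-j}e_j
\quad\text{if }|\lambda|<\gamma(u),
\qquad
u_t=-\sum_{j=0}^{\infty}\lambda^{-j-1}e_{t+j}
\quad\text{if }|\lambda|>\gamma(u).
\]
In the first case $\gamma(u)\le\max\{|\lambda|,\gamma(e)\}$, which forces
$\gamma(u)\le\gamma(e)$. In the second case $u_t=O(r^t)$ whenever
$\gamma(e)<r<|\lambda|$, with the same consequence.

Now let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $A$, with
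multiplicity. By the Cayley--Hamilton theorem, $\prod_i(S-\lambda_i)$ sends the
sequence $PA^tBL^\top$ to zero. If $\gamma$ differs from every $|\lambda_i|$,
each factor preserves the growth rate, and so $\gamma=0$.

\paragraph{The Exceptional Weights}
If $\gamma=1$, the real matrix $A$ has eigenvalues $\lambda$ and $\bar\lambda$
with $\lambda\bar\lambda=1$, so $\det(I_{n^2}-A\otimes A)=0$. This determinant
is a polynomial in the weights, and it equals $1$ when they all vanish. Its zero
set therefore has measure zero, which proves the proposition. \qed

\paragraph{Sharpness for Stationary Sequences}
Suppose that $\Sigma_{x_tx_t}\preceq\kappa I_d$ for all $t$, as holds for a
stationary sequence. For $t\ge1$, the covariance of $w$ given $x_t$ is
$\mathrm{Id}-M_t^\top\Sigma_{x_tx_t}^{-1}M_t$. Using $-\ln(1-a)\ge a$ on
eigenvalues,
\[
I(x_0;x_t)=-\tfrac12\ln\det\left(\mathrm{Id}-M_t^\top\Sigma_{x_tx_t}^{-1}M_t\right)
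\ge\frac{|M_t|^2}{2\kappa}.
\]
The bound $|M_t|^2/(2\sigma^2)$ in Equation \eqref{eq:final} is then tight up to
a constant factor, and $\limsup_tI(x_0;x_t)^{1/t}=\gamma^2$.

\end{document}
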